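# Optimal robust inference in large structural autoregressions for multidimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural autoregressions for matrix and tensor data rely on a Kronecker structure that can only be expected to hold approximately. We study confidence intervals for structural impulse responses when the lag matrix and the innovation covariance both lie within operator-norm distance $\delta=c/\sqrt T$ of unknown Kronecker products. The bound $c$ may diverge, and the number of series $n$ may far exceed the sample size $T$. We construct uniformly valid intervals. Under recursive identification, for $c\ge1$ and polynomially small $\delta$, their length has the optimal order
$$\max_{m\ge1}\ \min\big\{\delta^m,\ T^{-1/2}(1\vee n/T)^{(m-1)/2}\big\}.$$
In particular, intervals of length $O(T^{-1/2})$ exist if and only if $\min(c^4,n)=O(T)$. At positive horizons this threshold remains sharp when only the lag matrix is misspecified. For $c=o(T^{1/4})$, a studentized interval has exact asymptotic coverage and does not require a choice of $c$.

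## 1 Introduction

Macroeconomic panels indexed by country, sector and indicator often contain more series than time periods. A structural VAR for such data becomes manageable if its coefficient matrices are Kronecker products with one factor per mode (Chen, Xiao and Yang, 2021; Moreira Lara, Prüser and Hanck, 2026; van der Sluis, 2026). Since the restriction is adopted largely for parsimony, inference should allow it to fail.

Van der Sluis (2026, Theorem 5) proves that a bias-aware interval for a structural impulse response function (IRF) is uniformly valid when the lag matrix is within $c/\sqrt T$ of a Kronecker product. In that theorem the dimensions, the Kronecker product and $c$ are fixed. The innovation covariance is exactly separable, and the identifying restrictions cannot involve the lag matrix. Remark 3 of that paper leaves nonseparable covariances open. The half-length of the interval is at least its worst-case bias, which is proportional to $c/\sqrt T$.

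This paper establishes uniform validity over a much larger class and determines how short a valid interval can be. With $N$ modes, the number of series may be as large as $T^{N(1-\eta)}$ for any small $\eta>0$. Both matrices may be nonseparable, long-run restrictions are allowed, and $c$ may be as large as a small multiple of $\sqrt T$. Our intervals have length $O(T^{-1/2})$ for all $c=O(T^{1/4})$, and length $o(c/\sqrt T)$ whenever $c\to\infty$ and $c/\sqrt T\to0$. Beyond $c\asymp T^{1/4}$, and when $n$ is much larger than $T$, the optimal length rises in steps. We prove a matching lower bound at every step.

The closest work on robust inference keeps the dimension fixed. Armstrong and Kolesár (2021) obtain near-optimal intervals for a fixed number of locally misspecified moments, and also discuss global misspecification. Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) show that local projections tolerate moving-average misspecification of order $T^{-\zeta}$, $\zeta>1/4$, because their bias is of second order. The same mechanism underlies our Theorem 2, although neither unrestricted least squares nor a fully controlled local projection is available when $n>T$. Hecq, Ricardo and Wilms (2026) develop delta-method and bootstrap intervals for matrix autoregressions with exactly separable lag matrices.

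Our methods draw on functional estimation with independent data. The bias correction is a split-sample Taylor estimator in the form used by Koltchinskii and Li (2023). The trade-off between its order and its variance appears in Robins, Li, Tchetgen and van der Vaart (2008) and in Kong and Valiant (2018). The latter paper and Verzelen and Gassiat (2018) give lower bounds for estimating the explained variance in a regression whose design covariance ranges over a fixed spectral class. From Verzelen and Gassiat we borrow the device of cancelling a likelihood determinant with the prior. The new ingredients here are a preliminary estimator that withstands nonseparability when $n>T$, and a lower bound that is sharp jointly in $(c,n,T)$.

Section 2 sets out the model, Section 3 defines the estimator, Section 4 states the results on coverage and length, and Section 5 concludes. All proofs are in the Appendix.

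**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a pair of matrices, $\|\cdot\|$ is the larger of the two operator norms, and inner products are added. The coordinate vectors are $e_i$. A *product vector* has the form $u_N\otimes\cdots\otimes u_1$. The constant $C$ may change between lines and depends only on $N$, the horizon and the constants in Assumptions 1–4. The constant $C_m$ may also depend on $m\ge1$. "With high probability" means with probability tending to one uniformly over the class considered.

## 2 Methodology

### 2.1 Structural impulse response functions

Let $y_t\in\mathbb R^n$ be the vectorization of an $n_1\times\cdots\times n_N$ tensor, where $N$ is fixed, $n_k\ge2$, $n=\prod_kn_k$ and $\bar n=\max_kn_k$. The $n_k$ may depend on $T$. We observe $y_0,\dots,y_T$ from the stationary process
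$$y_t=\Phi y_{t-1}+C_0\varepsilon_t,\qquad \Sigma=C_0C_0',\qquad \pi=(\Phi,\Sigma).$$
For a fixed horizon $h\ge0$, a shock $j$ and a unit vector $q$, the target is
$$\psi_h=q'\Phi^hC_0e_j .$$

### 2.2 Approximate separability

Fix $\kappa,r_0\in(0,1)$, $\eta\in(0,1/2)$ and $p\in(2,3]$.

**Assumptions:**

1. The $\varepsilon_t$ are i.i.d. with mean zero and identity covariance, and $\|\varepsilon_t'A\varepsilon_t-\operatorname{tr}A\|_{L^p}\le\kappa^{-1}\|A\|_F$ for every matrix $A$.
2. $\mathcal K$ is a known compact set of pairs $(K,S)=(B_N\otimes\cdots\otimes B_1,\ \Sigma_N\otimes\cdots\otimes\Sigma_1)$ satisfying
$$\|K^l\|\le\kappa^{-1}(1-\kappa)^l\ \ (l\ge0),\qquad \|K\|_F^2\ge\kappa n,\qquad \kappa I\preceq S\preceq\kappa^{-1}I .$$
3. $\bar n\le T^{1-\eta}$ and $\bar n^2\le nT^{1/2-\eta}$.
4. $C_0e_j=\gamma(\pi)$ for a known map $\gamma$. Around each point of $\mathcal K$, this map extends holomorphically to the complex $\|\cdot\|$-ball of radius $r_0$, on which $\|\gamma\|\le1/r_0$.

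In complex balls, covariance matrices remain symmetric and transposes are not conjugated.

Assumption 1 holds for independent shocks with bounded moments of order $2p$ (Bai and Silverstein, 2010, Lemma B.26). For fixed dimensions and large $T$, Assumptions 1–3 follow from the first three assumptions of van der Sluis (2026), with suitable constants. For $N\ge2$ modes of comparable size, the second condition in Assumption 3 is automatic.

Put $\delta=c/\sqrt T$, where $c$ may depend on $T$. Let $\mathcal P_T(c)$ be the set of data generating processes that satisfy Assumptions 1 and 4 and
$$\|\pi-\pi^*\|\le\delta\quad\text{for some }\pi^*=(K,S)\in\mathcal K .$$
Let $\mathcal P_T^\circ(c)\subset\mathcal P_T(c)$ be the subclass with $\Sigma=S$ and $\|\Phi-K\|_F\le\delta$. This is the neighbourhood of van der Sluis (2026), with identity weight matrix, taken around every centre in $\mathcal K$.

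### 2.3 Identification

Recursive orderings in all modes make $C_0$ the lower Cholesky factor of $\Sigma$. This scheme remains meaningful when $\Sigma$ is nonseparable. If $E_j=(e_1,\dots,e_j)$ and $O_j=E_j(E_j'\Sigma E_j)^{-1}E_j'$, then
$$\operatorname{chol}(\Sigma)e_j=\Sigma O_je_j\big/(e_j'O_je_j)^{1/2}.$$
A Neumann series shows that this expression is holomorphic and bounded near any $S$ in Assumption 2, with radius and bound depending only on $\kappa$. Assumption 4 therefore holds in every dimension.

It also holds for the long-run scheme of Blanchard and Quah (1989),
$$\gamma(\pi)=(I-\Phi)\operatorname{chol}\{(I-\Phi)^{-1}\Sigma(I-\Phi')^{-1}\}e_j,$$
because $\|(I-K)^{-1}\|\le\kappa^{-2}$. For fixed $n$, it holds for every $\gamma$ that is real analytic near $\mathcal K$.

## 3 Estimation of structural IRFs

Let $\Gamma=\Gamma(\pi)=(\Gamma_0,\Gamma_1)$, where $\Gamma_l=\mathbb E\,y_ty_{t-l}'$. Then
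$$\pi=\Lambda(\Gamma):=(\Gamma_1\Gamma_0^{-1},\ \Gamma_0-\Gamma_1\Gamma_0^{-1}\Gamma_1'),$$
so $\psi_h=F(\Gamma)$ for a known function $F$.

We cut the sample into *segments*, each preceded by a discarded gap of $\lceil\log^2T\rceil$ periods. A segment of length $\ell$ gives the unbiased estimator
$$\hat\Gamma=\ell^{-1}\sum_t(y_{t-1}y_{t-1}',\ y_ty_{t-1}').$$
Its first component is singular when $n>T$, so we cannot evaluate $F$ at $\hat\Gamma$. We instead expand $F$ around a separable preliminary estimate.

**Proposition 1.** *Under Assumptions 1–4 there are a constant $\delta_0>0$ and an estimator $\bar\pi$, which uses the first $O(T/\log T)$ observations and does not depend on $c$, such that for $\delta\le\delta_0$,*
$$\|\bar\pi-\pi\|\le C\big(\delta+T^{-1/4-\eta/4}\big)$$
*with high probability over $\mathcal P_T(c)$.*

The construction is in Appendix A.2. Put $\bar\Gamma=\Gamma(\bar\pi)$ and divide the remaining observations into $m$ equal segments, with estimators $\hat\Gamma^{[1]},\dots,\hat\Gamma^{[m]}$. The estimator of order $m$ is
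$$\hat\psi_{h,m}=F(\bar\Gamma)+\sum_{l=1}^m\frac1{l!}D^lF(\bar\Gamma)\big[\hat\Gamma^{[1]}-\bar\Gamma,\dots,\hat\Gamma^{[l]}-\bar\Gamma\big].$$
Its standard deviation is at most of order
$$\nu_m=T^{-1/2}(1\vee n/T)^{(m-1)/2}.$$

## 4 Robust inference

Fix $\alpha\in(0,1/2)$. A sequence of intervals $\mathrm{CI}$ is *valid* over classes $\mathcal P_T$ if
$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T}P(\psi_h\in\mathrm{CI})\ge1-\alpha .$$

### 4.1 Robust confidence intervals

**Theorem 1.** *Under Assumptions 1–4 there are positive constants $\delta_0$ and $M_0$, with $M_0\delta_0\le1/2$, such that the following holds. For every fixed $m\ge1$ there is a constant $M_{m,\alpha}$ for which*
$$\mathrm{CI}_m(c)=\hat\psi_{h,m}\pm\big\{(M_0\delta)^{m+1}+M_{m,\alpha}\nu_m\big\}$$
*is valid over $\mathcal P_T(c)$, for every sequence $0\le c\le\delta_0\sqrt T$.*

Below the threshold $T^{1/4}$, a standard error can replace these constants. Divide the observations not used for $\bar\pi$ into $J=\lfloor\sqrt T\rfloor$ segments of common length $\ell$, so that $J\ell/T\to1$. Set
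$$\zeta_a=F(\bar\Gamma)+DF(\bar\Gamma)[\hat\Gamma^{[a]}-\bar\Gamma],\qquad \bar\zeta=\frac1J\sum_{a=1}^J\zeta_a,\qquad \hat\sigma_h^2=\frac{\ell}{J-1}\sum_{a=1}^J(\zeta_a-\bar\zeta)^2 .$$
Let $\sigma_h^2$ be the long-run variance of $DF(\Gamma)[(y_{t-1}y_{t-1}',\,y_ty_{t-1}')]$. It is bounded by $C$ in every dimension. For fixed $n$, it is the asymptotic variance of the unrestricted least-squares estimator of $\psi_h$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $c=o(T^{1/4})$. Fix $\underline\sigma>0$. Uniformly over the members of $\mathcal P_T(c)$ with $\sigma_h\ge\underline\sigma$,*
$$\hat\sigma_h/\sigma_h\to_p1,\qquad \sqrt T(\bar\zeta-\psi_h)/\hat\sigma_h\to_d\mathcal N(0,1).$$
*Hence the coverage of $\bar\zeta\pm z_{1-\alpha/2}\hat\sigma_h/\sqrt T$ converges uniformly to $1-\alpha$.*

### 4.2 Optimal length

We now consider the response of any variable ordered after the shock.

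**Theorem 3.** *Suppose Assumption 3 holds, $\kappa\le1/25$, and $\mathcal K$ contains all pairs satisfying the bounds in Assumption 2. Let identification be recursive, $q=e_i$ with $i>j$, and $1\le c\le\delta_0\sqrt T$.*

*(i) For every fixed $m\ge1$ there is a constant $b=b(m,h,\alpha)>0$ such that every interval valid over $\mathcal P_T(c)$ satisfies, for all large $T$,*
$$\sup_{P\in\mathcal P_T(c)}\mathbb E_P\operatorname{length}(\mathrm{CI})\ge b\min\{\delta^m,\nu_m\}.$$

*(ii) If $h\ge1$ and $m\in\{1,2\}$, the same holds with $\mathcal P^\circ_T(c)$ in place of $\mathcal P_T(c)$.*

In the next result, length means worst-case expected length.

**Corollary 1.** *In the setting of Theorem 3, the following statements hold.*

*(i) If $\delta\le T^{-\eta}$ or $n\ge T^{1+\eta}$, the optimal length of a valid interval over $\mathcal P_T(c)$ is, up to constant factors,*
$$r_T(c)=\max_{m\ge1}\min\{\delta^m,\nu_m\}.$$
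*It is attained by $\mathrm{CI}_m(c)$, where $m$ is the largest integer with $\delta^m\ge\nu_m$.*

*(ii) If $\delta\le T^{-\eta}$, valid intervals of length $O(T^{-1/2})$ exist over $\mathcal P_T(c)$ if and only if $\min(c^4,n)=O(T)$. For $h\ge1$, the same equivalence holds over $\mathcal P_T^\circ(c)$.*

*(iii) If $\delta\in(0,\delta_0]$ is fixed, valid intervals of vanishing length exist over $\mathcal P_T(c)$ if and only if $n\le T^{1+o(1)}$.*

For $n>T$, the first steps of $r_T(c)$ are as follows, within the permitted range of $c$.

| Range of $c$ | Optimal length |
|---|---|
| $1\le c\le T^{1/4}$ | $T^{-1/2}$ |
| $T^{1/4}\le c\le n^{1/4}$ | $c^2/T$ |
| $n^{1/4}\le c\le(nT)^{1/6}$ | $\sqrt n/T$ |
| $(nT)^{1/6}\le c\le n^{1/3}$ | $c^3/T^{3/2}$ |

**Remark 1.** For $h\ge1$, the first three rows also give the optimal length over $\mathcal P^\circ_T(c)$. They cover all permitted $c$ when $n\ge T^2$. We do not know whether exact separability of $\Sigma$ allows shorter intervals on the later steps.

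**Remark 2.** For fixed $n$ and $c$, our intervals and those of van der Sluis (2026) have the same order of length, and we claim no gain in constants. That paper also permits identifying restrictions that are only continuously differentiable, whereas Assumption 4 requires analyticity.

**Remark 3.** Our preliminary estimator searches over finite nets and is not computable in polynomial time as stated. Theorems 1 and 2 hold for any replacement that satisfies Proposition 1.

## 5 Conclusion

Approximate Kronecker separability supports root-$T$ inference on structural IRFs even when the series greatly outnumber the time periods. In that case the largest tolerable departure from separability is of order $T^{-1/4}$. For larger departures, higher-order bias corrections attain the shortest possible interval length up to constants. A fast preliminary estimator and the treatment of set-identified shocks remain open.

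## Appendix A: Proofs

### A.1 Auxiliary results

**Lemma 1.** *For a sufficiently small constant $\rho>0$, let $\mathcal U$ be the real $\rho$-neighbourhood of $\mathcal K$.*

*(i) On $\mathcal U$, $\|\Phi^l\|\le C(1-\kappa/2)^l$ and the map $\Gamma(\cdot)$ is $C$-Lipschitz.*

*(ii) For $\pi\in\mathcal U$, the maps $\Lambda$ and $F$ are holomorphic and bounded by $C$ on the complex ball of radius $\rho$ around $\Gamma(\pi)$. Moreover, $\|D\Lambda(\Gamma(\pi))[X]\|_F\le C\|X\|_F$.*

*Proof.* (i) The norm $|x|=\sup_l(1-\kappa)^{-l}\|K^lx\|$ lies between $\|x\|$ and $\|x\|/\kappa$. It satisfies $|\Phi x|\le(1-\kappa+\rho/\kappa)|x|$, which gives the first claim for $\rho\le\kappa^2/2$. The Lipschitz property follows from $\Gamma_0=\sum_l\Phi^l\Sigma\Phi'^l$, $\Gamma_1=\Phi\Gamma_0$ and
$$\Phi^l-\tilde\Phi^l=\sum_{a<l}\Phi^a(\Phi-\tilde\Phi)\tilde\Phi^{l-1-a}.$$

(ii) We have $\Gamma_0\succeq\kappa I/2$. By a Neumann series, $\Lambda$ is holomorphic, bounded and $C$-Lipschitz on the ball of radius $\kappa/4$. For small $\rho$, it maps the $\rho$-ball into one of the balls in Assumption 4, which proves the claim for $F$. Finally, $D\Lambda[X]$ is a sum of boundedly many terms. Each term is a component of $X$, or its transpose, multiplied on either side by matrices of bounded operator norm. ∎

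By Cauchy's estimates, the $m$th derivatives of $F$ and $\Lambda$ are bounded by $C_m$ on the ball of radius $\rho/2$. For $\|\Delta\|\le\rho/2$, the same estimates applied to $z\mapsto F(\Gamma(\pi)+z\Delta)$ bound the remainder of the Taylor polynomial of degree $m$ by
$$C(\|\Delta\|/\rho)^{m+1},\tag{A.1}$$
with $C$ independent of $m$. The same bound holds for $\Lambda$.

**Lemma 2.** *Let $\pi\in\mathcal U$. For a segment of length $\ell$ and any pair of matrices $W$,*
$$\|\langle W,\hat\Gamma-\Gamma\rangle\|_{L^p}\le C\|W\|_F/\sqrt\ell .$$
*Moreover, $\ell\operatorname{Var}\langle W,\hat\Gamma\rangle$ is within $C\|W\|_F^2/\ell$ of its limit $\sigma^2(W)$.*

*Proof.* Assumption 1 gives $\|\varepsilon_s'A\varepsilon_t-\mathbb E\,\varepsilon_s'A\varepsilon_t\|_{L^p}\le C\|A\|_F$ for all $s,t$. For $s\ne t$, first condition on $\varepsilon_t$ and apply the assumption to a rank-one matrix, and then apply it to $A'A$.

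Write $y_t=\sum_a\Psi_a\varepsilon_{t-a}$, where $\|\Psi_a\|\le C(1-\kappa/2)^a$, and expand $\langle W,\hat\Gamma-\Gamma\rangle$. For each component of $W$ and each pair of lags $(a,b)$, the centred summands are martingale differences in $t$. Their $L^p$ norms are at most $C\|\Psi_a\|\|\Psi_b\|\|W\|_F$. Burkholder's inequality and summation over $(a,b)$ prove the first claim.

In the summand at time $t$, the centred terms involving a shock dated $t-l$ or earlier have total $L^2$ norm at most $C(1-\kappa/2)^l\|W\|_F$. The other terms are independent of the summand at time $t-l$. The autocovariance at lag $l$ is therefore at most $C(1-\kappa/2)^l\|W\|_F^2$ in absolute value, which proves the second claim. ∎

**Independence of segments.** For each segment, recompute $\hat\Gamma$ after replacing all shocks dated before its gap by fresh independent copies. The recomputed estimators have the original marginal laws and are mutually independent. Each is independent of the data preceding its gap. Each also differs from the original by at most $Cn(1-\kappa/2)^{\log^2T}$ in expected Frobenius norm. Since $n\le T^N$, with high probability all these differences are smaller than every fixed negative power of $T$.

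Each step below uses its segments only through medians of linear functions, or through polynomials of fixed degree. Their coefficients depend on earlier data and are bounded by a power of $T$. The replacement thus changes these statistics by less than every fixed negative power of $T$. We therefore treat the segments in each step as independent of one another and of the earlier steps.

### A.2 Proofs for the preliminary estimator

Let $\mathcal V$ be the set of unit vectors that lie in $U_N\otimes\cdots\otimes U_1$ for some subspaces $U_k\subset\mathbb R^{n_k}$ of dimension two. Its elements are $(Q_N\otimes\cdots\otimes Q_1)w$, where $Q_k$ has two orthonormal columns and $w\in\mathbb R^{2^N}$ is a unit vector. Hence, for fixed $\epsilon$, it has an $\epsilon$-net of cardinality $\exp(O(\bar n))$. For a pair $H=(H_0,H_1)$, put
$$|H|_{\mathcal V}=\max_l\sup_{u,v\in\mathcal V}|u'H_lv| .$$

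**Lemma 3.** *For $\pi^*,\tilde\pi\in\mathcal K$, we have $\|\pi^*-\tilde\pi\|\le C|\Gamma(\pi^*)-\Gamma(\tilde\pi)|_{\mathcal V}$.*

*Proof.* We first show that a difference $X=\bigotimes_kB_k-\bigotimes_k\tilde B_k$ satisfies
$$\|X\|\le2^N\sup\{|u'Xv|:\ u,v\text{ unit product vectors}\}.\tag{A.2}$$
Equip $\operatorname{span}(B_k,\tilde B_k)$ with the operator norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem and the singular value decomposition, each such functional is a convex combination of maps $Y\mapsto u_k'Yv_k$ with unit $u_k,v_k$. Expand $X$ in the product basis. There are at most $2^N$ basis elements, each of norm one, and each coefficient is bounded by the supremum in (A.2). This proves (A.2).

Write $\pi^*=(K,S)$, $\tilde\pi=(\tilde K,\tilde S)$ and $H=\Gamma(\pi^*)-\Gamma(\tilde\pi)$. Then
$$(K-\tilde K)\Gamma_0(\pi^*)=H_1-\tilde KH_0,\qquad S-\tilde S=H_0-KH_1'-(K-\tilde K)\Gamma_1(\tilde\pi)' .$$
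For a unit product vector $u$, both $w=(K-\tilde K)'u$ and $\tilde K'u$ are multiples of elements of $\mathcal V$. Thus
$$\kappa\|w\|^2\le w'\Gamma_0(\pi^*)w=u'(H_1-\tilde KH_0)w\le C|H|_{\mathcal V}\|w\| .$$
By (A.2), $\|K-\tilde K\|\le C|H|_{\mathcal V}$. The second identity and (A.2) then give the same bound for $S-\tilde S$. ∎

*Proof of Proposition 1.* We use an initial stage and $R=\lceil\log_2(2/\eta)\rceil$ refinements. All minimizers are chosen measurably. An iterate that is undefined or lies outside $\mathcal U$ is replaced by a fixed point of $\mathcal K$.

*Step 1: medians of means.* Each stage takes $\lfloor T/\log T\rfloor$ new periods and cuts them into $J_0=\lceil\bar n\log T\rceil$ equal segments. By Assumption 3, the gaps occupy a negligible fraction of these periods. We estimate a linear functional $\langle W,\Gamma\rangle$ by the median of its segment estimates.

Put $s_T=\sqrt{\bar n/T}\,\log T$. By Lemma 2 and Chebyshev's inequality, each segment errs by more than $C\|W\|_Fs_T$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J_0/8}$. The error bound $C\|W\|_Fs_T$ therefore holds with high probability, simultaneously for any $\exp(O(\bar n))$ functionals chosen from earlier data.

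*Step 2: initial estimate.* Let $\pi^{(0)}\in\mathcal K$ minimize the largest discrepancy between $u'\Gamma_l(\cdot)v$ and its median estimate, over $l\in\{0,1\}$ and $u,v$ in an $\epsilon$-net of $\mathcal V$. At the centre $\pi^*$, this criterion is at most $C(\delta+s_T)$. Write $\omega_r=\|\pi^{(r)}-\pi^*\|$. Lemma 1 and the net approximation give
$$|\Gamma(\pi^{(0)})-\Gamma(\pi^*)|_{\mathcal V}\le C(\delta+s_T)+C\epsilon\,\omega_0 .$$
For a small constant $\epsilon$, Lemma 3 yields $\omega_0\le C(\delta+s_T)$.

*Step 3: refinement.* Suppose $\pi^{(r)}=(K^{(r)},S^{(r)})$ is separable and $\omega_r$ is small. Define
$$(X_\Phi,X_\Sigma)=\pi^{(r)}+D\Lambda(\Gamma(\pi^{(r)}))[\Gamma-\Gamma(\pi^{(r)})].$$
By (A.1), this pair is within $\delta+C(\delta+\omega_r)^2$ of $\pi^*$. It is a known affine function of $\Gamma$. By Step 1 and Lemma 1(ii), we can estimate $\langle W,X_\Phi\rangle$ and $\langle W,X_\Sigma\rangle$ with error $C\|W\|_Fs_T$.

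Write $K^{(r)}$ as a positive multiple of $\bigotimes_kA_k$, where $\|A_k\|_F^2=n_k$. Define a scalar $\Pi_0(X)$ and $n_k\times n_k$ matrices $\Pi_k(X)$ by
$$\Pi_0(X)=\frac1n\Big\langle X,\bigotimes_kA_k\Big\rangle,\qquad u'\Pi_k(X)v=\frac{n_k}n\langle X,\ A_N\otimes\cdots\otimes uv'\otimes\cdots\otimes A_1\rangle,$$
with $uv'$ in position $k$. For unit $u,v$, the test matrices here, including their scalar factors, have nuclear norm at most one and Frobenius norm at most $\sqrt{\bar n/n}$. In particular, every $\Pi_k$ is a contraction in operator norm. For a Kronecker product $K$ with $\Pi_0(K)\ne0$, direct substitution gives
$$K=\Pi_0(K)^{1-N}\,\Pi_N(K)\otimes\cdots\otimes\Pi_1(K).\tag{A.3}$$

Estimate $\Pi_0(X_\Phi)$ by its median estimate $\hat\Pi_0$. Estimate $u'\Pi_k(X_\Phi)v$ for $u,v$ in a $1/4$-net of the unit sphere, and let $\hat\Pi_k$ be a matrix that minimizes the largest discrepancy from these estimates. The operator norm is at most twice the maximum of the bilinear form over such a net. Hence, for $0\le k\le N$,
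$$\|\hat\Pi_k-\Pi_k(K)\|\le C\big(\delta+\omega_r^2+s_T\sqrt{\bar n/n}\big).$$
Also,
$$\Pi_0(K)\ge\|K^{(r)}\|_F/\sqrt n-\omega_r\ge\sqrt\kappa-2\omega_r .$$
Define $K^{(r+1)}$ by inserting the $\hat\Pi_k$ in (A.3). Define $S^{(r+1)}$ in the same way from $X_\Sigma$, with $A_k=I$ and symmetric $\hat\Pi_k$. In that case $\Pi_0(S)\ge\kappa$. The right side of (A.3) is Lipschitz when its factors are bounded and $\Pi_0$ is bounded away from zero, so
$$\omega_{r+1}\le C\big(\delta+\omega_r^2+s_T\sqrt{\bar n/n}\big).$$

For small $\delta_0$ and large $T$, induction keeps all $R+1$ iterates close enough to $\pi^*$, and gives
$$\omega_R\le C\big(\delta+s_T^{2^R}+s_T\sqrt{\bar n/n}\big).$$
By Assumption 3, $s_T\le T^{-\eta/2}\log T$ and $s_T\sqrt{\bar n/n}\le T^{-1/4-\eta/2}\log T$. Take $\bar\pi=\pi^{(R)}$. ∎

### A.3 Proofs for Section 4.1

Throughout, we condition on $\bar\pi$ and work on the event in Proposition 1. Put $\Delta=\Gamma-\bar\Gamma$. For small $\delta_0$ and large $T$,
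$$\|\Delta\|\le C\max(\delta,T^{-1/4-\eta/4})\le\rho/2 .$$

*Proof of Theorem 1.* By independence, the mean of $\hat\psi_{h,m}$ is the Taylor polynomial of degree $m$ of $F$ at $\bar\Gamma$, evaluated at $\Gamma$. By (A.1), the bias is at most $(M_0\delta)^{m+1}+o(T^{-1/2})$, with $M_0$ independent of $m$. Decrease $\delta_0$ so that $M_0\delta_0\le1/2$.

Write $\hat\Gamma^{[a]}-\bar\Gamma=\Delta+Z_a$ and expand. The centred estimator is a sum of at most $C_m$ terms $U[Z_{a_1},\dots,Z_{a_l}]$ with distinct indices and $1\le l\le m$. Each $U$ is multilinear, with $|U[X_1,\dots,X_l]|\le C_m\prod_a\|X_a\|$.

Let $G_1,\dots,G_l$ be independent standard Gaussian elements of the space of pairs with symmetric first component, under the Frobenius inner product. Then $\mathbb E\|G_a\|^2\le Cn$ (Vershynin, 2018, Section 4.4). By Lemma 2, the covariance operator of each $Z_a$ is at most $C_m/T$ times the identity. Replacing one argument at a time gives
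$$\mathbb E\,U[Z_{a_1},\dots,Z_{a_l}]^2\le(C_m/T)^l\,\mathbb E\,U[G_1,\dots,G_l]^2 .$$
Since $\|\cdot\|\le\|\cdot\|_F$, the linear form $U[G_1,\dots,G_{l-1},\cdot\,]$ has Euclidean norm at most $C_m\prod_{a<l}\|G_a\|$. Integrating first over $G_l$ bounds the last expectation by $C_mn^{l-1}$.

The variance of $\hat\psi_{h,m}$ is therefore at most $C_m\nu_m^2$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 2.* The $\zeta_a$ are i.i.d. with mean $\psi_h+O(\|\Delta\|^2)=\psi_h+o(T^{-1/2})$. The derivative bounds and $\|\cdot\|\le\|\cdot\|_F$ give
$$\|\nabla F(\bar\Gamma)\|_F\le C,\qquad\|\nabla F(\bar\Gamma)-\nabla F(\Gamma)\|_F\le C\|\Delta\|\to0 .$$
The function $\sigma(W)$ in Lemma 2 is a seminorm bounded by $C\|W\|_F$, and $\sigma_h=\sigma(\nabla F(\Gamma))$. Hence $\sqrt\ell(\zeta_a-\mathbb E\zeta_a)$ has $L^p$ norm at most $C$ and variance $\sigma_h^2+o(1)$.

Since $p>2$ and $J\to\infty$, Lyapunov's theorem gives asymptotic normality. The squares are uniformly integrable, so the weak law of large numbers gives $\hat\sigma_h^2-\sigma_h^2\to_p0$. These arguments apply along every sequence of processes in the class, which proves uniformity. ∎

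### A.4 Proofs for Section 4.2

We use two standard facts.

- Two centred Gaussian laws whose covariance eigenvalues lie in $[1/2,2]$ have total variation distance at most a universal constant times the Frobenius distance of their covariance matrices, or of their precision matrices. This follows from Pinsker's inequality.
- An $M\times d$ standard Gaussian matrix $X$ satisfies $\|XX'-dI\|\le C(\sqrt{Md}+M)$ with probability at least $1-2e^{-M}$ (Vershynin, 2018, Section 4.6).

The key lemma shows that it is hard to learn the sign of a link between two variables when the link passes through $m-1$ unknown directions.

Fix $m\ge2$ and $L\in\{1,2\}$. Let $E$ be a symmetric block-tridiagonal matrix with blocks indexed by $0,\dots,m$, of sizes $1,L,\dots,L,1$. For $v=(v_1,\dots,v_{m-1})\in(\mathbb R^d)^{m-1}$, put
$$V_v=\operatorname{diag}(1,\ I_L\otimes v_1,\ \dots,\ I_L\otimes v_{m-1},\ 1).$$
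Draw independent uniform unit vectors $u_1,\dots,u_{m-1}$. Given these, draw $T$ independent vectors $\xi_t\sim\mathcal N(0,I+V_uEV_u')$. Let $P_+$ be the marginal law of this sample. Let $P_-$ be its image when the last coordinate of every $\xi_t$ changes sign.

**Lemma 4.** *There is $\tau_m>0$ such that, if $\|E\|\le\tau\le\tau_m$ and $d\ge T$, then*
$$\operatorname{TV}(P_+,P_-)\le C_m\big\{\tau+\tau^m\sqrt T\,(T/d)^{(m-1)/2}\big\}+o(1).$$
*Here $C_m$ depends only on $m$, and the $o(1)$ term is uniform as $T\to\infty$.*

*Proof.* Put $Q=(I+E)^{-1}-I$ and $\Omega_v=I+V_vQV_v'$. Then $\|Q\|\le2\tau$. Since $V_u$ is an isometry, $\Omega_u$ is the precision matrix of $\xi_t$ given $u$.

*Step 1: change of prior.* Let $s_b=\|v_b\|^2$ and $\mathcal A=\{v:\ s\in[1/2,2]^{m-1}\}$. The function
$$\lambda(s)=\log\det\Omega_v=\log\det(I+QV_v'V_v)$$
depends only on $s$. Its first and second derivatives on this cube are at most $C_m\tau$. Set $d_b=d-2-T\partial_b\lambda(\mathbf 1)$, and give $v$ the density proportional to
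$$\mathbf 1_{\mathcal A}(v)\,(\det\Omega_v)^{-T/2}\exp\Big(-\frac12\sum_bd_b\|v_b\|^2\Big).$$
Let $\tilde P$ be the resulting mixture law of $T$ independent $\mathcal N(0,\Omega_v^{-1})$ vectors.

The directions $u_b=v_b/\|v_b\|$ are independent, uniform and independent of $s$. The density of $s$ on the cube is proportional to $e^{-f}$, where
$$f(s)=\sum_b\{d_bs_b/2-(d/2-1)\log s_b\}+T\lambda(s)/2 .$$
By the choice of $d_b$, we have $\nabla f(\mathbf 1)=0$. For small $\tau_m$ and large $T$, we also have $\nabla^2f\succeq(d/16)I$. The field $s-\mathbf 1$ points outward on the boundary of the cube, so integration by parts gives
$$(d/16)\,\mathbb E\|s-\mathbf 1\|^2\le\mathbb E\,(s-\mathbf 1)'\nabla f(s)\le m-1 .$$
Since $\|\Omega_v-\Omega_u\|_F\le C_m\tau\|s-\mathbf 1\|$, it follows that
$$\operatorname{TV}(P_+,\tilde P)\le C_m\tau\sqrt{T/d}\le C_m\tau.\tag{A.4}$$

*Step 2: conditional law.* Let $a,z\in\mathbb R^T$ collect the first and last coordinates of the $\xi_t$. Let $X_b$ be the $LT\times d$ matrix whose rows are the $d$-vectors observed in block $b$, with time as the inner index. Define
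$$w=(a,\sqrt{d_1}v_1,\dots,\sqrt{d_{m-1}}v_{m-1},z),\qquad \mathcal X=\operatorname{diag}\big(I_T,\ X_1/\sqrt{d_1},\ \dots,\ X_{m-1}/\sqrt{d_{m-1}},\ I_T\big).$$
Write $\bar Q=Q\otimes I_T$, $\bar E=E\otimes I_T$ and $\mathcal X\mathcal X'=I+\mathcal R$. The matrix $\mathcal R$ is block diagonal.

The determinant in the prior cancels the one in the likelihood. Moreover, $\sum_t\xi_t'V_vQV_v'\xi_t=w'\mathcal X'\bar Q\mathcal Xw$. Hence, given $\mathcal X$, the vector $w$ has the law $\mathcal N(0,\Xi)$ conditioned on $v\in\mathcal A$, where
$$\Xi=(I+\mathcal X'\bar Q\mathcal X)^{-1}=I+\mathcal X'\bar E(I-\mathcal R\bar E)^{-1}\mathcal X .\tag{A.5}$$
This holds whenever $\tau(1+\|\mathcal R\|)$ is small. The second equality follows from the Woodbury identity and $Q(I+Q)^{-1}=-E$.

*Step 3: size of $\mathcal R$.* Given $v$, the data matrix is a standard Gaussian matrix times $\Omega_v^{-1/2}$. The matrix $\Omega_v^{-1/2}-I$ has rank at most $2m$ and norm at most one. With high probability, each $X_b$ is therefore within $C_m\sqrt T$ of a standard Gaussian matrix in Frobenius norm. Since $|d_b-d|\le2+C_m\tau T$, we obtain
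$$\|\mathcal R\|\le C_m\sqrt{T/d}$$
with high probability.

On this event, for small $\tau_m$ and large $T$,
$$\tau\|\mathcal R\|\le1/2,\qquad\|\Xi-I\|\le1/10,\qquad|d_b/d-1|\le1/10 .$$
By chi-square concentration, $\mathcal N(0,\Xi)$ then gives $\mathcal A$ probability $1-o(1)$. Removing the conditioning on $\mathcal A$ thus costs $o(1)$ in total variation.

*Step 4: change of sign.* By (A.5), the covariance block between $a$ and $z$ under $\mathcal N(0,\Xi)$ is
$$\sum_{l\ge0}[\bar E(\mathcal R\bar E)^l]_{0,m}.$$
The terms with $l<m-1$ vanish, because $\bar E$ is block tridiagonal and $\mathcal R$ is block diagonal. This $T\times T$ block therefore has Frobenius norm at most $2\sqrt T\tau^m\|\mathcal R\|^{m-1}$.

Replacing $z$ by $-z$ leaves $\mathcal X$ unchanged. In the covariance of $(a,z)$, it only reverses the sign of this block and of its transpose. Hence $\tilde P$ is within
$$C_m\tau^m\sqrt T(T/d)^{(m-1)/2}+o(1)$$
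of its image under the sign change. Two applications of (A.4) finish the proof. ∎

*Proof of Theorem 3.* It suffices to find two mixtures over the class such that $\psi_h\ge\psi^*>0$ on the support of one, $\psi_h\le-\psi^*$ on the support of the other, and the sample laws are within $(1-2\alpha)/2$ in total variation. Under the first mixture, a valid interval then meets both $[\psi^*,\infty)$ and $(-\infty,-\psi^*]$ with probability at least $(1-2\alpha)/2-o(1)$. Its worst-case expected length is therefore at least $(1-2\alpha-o(1))\psi^*$.

All shocks below are Gaussian, so Assumption 1 holds, and all centres have $S=I$. We write $\epsilon$ for a small constant depending on $m$ and $\alpha$.

In Steps 1 and 2, the centre $K$ is defined as follows. In a largest mode, take one half of the coordinate projector onto $\lceil\bar n/2\rceil$ indices, including the index of variable $i$. In the other modes, take the identity. Then $K$ is diagonal, $K_{ii}=1/2$ and $\|K\|_F^2\ge n/8$. At least $n/3$ of its diagonal entries are zero.

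*Step 1: $m=1$.* Take $\tau=\epsilon T^{-1/2}$. For (i), use $\Phi=K$ and $\Sigma=I\pm\tau(e_ie_j'+e_je_i')$, which gives $\psi_h=\pm2^{-h}\tau$. For (ii), use $\Phi=K\pm\tau e_ie_j'$ and $\Sigma=I$, which gives $\pm\psi_h\ge2^{1-h}\tau$.

In each case the two processes differ only in an independent, stable bivariate subsystem. Their Kullback–Leibler divergence is $O(T\tau^2)=O(\epsilon^2)$, which proves the case $m=1$. This also settles every $m$ when $n<8mT$, because then $\nu_m\le C_mT^{-1/2}$. From now on, let $m\ge2$ and $n\ge8mT$.

*Step 2: part (i).* Put $d=\lfloor n/(4m)\rfloor$ and
$$\tau=\epsilon\min\{\delta,\nu_m^{1/m}\}.\tag{A.6}$$
Take $L=1$, and let $E$ be $\tau$ times the adjacency matrix of the path $0,1,\dots,m$. Given $u$, let $\xi_t=(a_t,x_{t-1},z_t)$, $t\in\mathbb Z$, be i.i.d. $\mathcal N(0,I+V_uEV_u')$.

Choose $(m-1)d$ coordinates, other than $j$, on which $K$ vanishes. Let $y_t-Ky_{t-1}$ equal $x_t$ on these coordinates, $a_t$ on coordinate $j$, $\pm z_t$ on coordinate $i$, and independent standard noise elsewhere.

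Regress $(a_t,\pm z_t)$ on $x_{t-1}$. The residuals and the vectors $x_t$, over all dates, are mutually independent. Thus $y_t$ is a Gaussian VAR(1) with $\|\Phi-K\|+\|\Sigma-I\|\le C_m\tau\le\delta$. The matrix $\Phi-K$ is nonzero only in the columns of the chosen coordinates, so $\Phi e_i=e_i/2$ and $\Phi e_j=K_{jj}e_j$.

The innovations in coordinates $\{j,i\}$ are independent of all other innovations. Let $A$ be the adjacency matrix of the path $1,\dots,m-1$. Then $\Sigma_{jj}=1+O(\tau^2)$ and
$$\Sigma_{ij}=\mp\tau^2[(I+\tau A)^{-1}]_{1,m-1}=\mp\frac{(-\tau)^m}{\det(I+\tau A)} .$$
Since $j<i$, we have $\psi_h=2^{-h}\Sigma_{ij}/\sqrt{\Sigma_{jj}}$. This does not depend on $u$, has opposite signs in the two constructions, and has magnitude at least $2^{-h-1}\tau^m$.

The sample is a function of $\xi_1,\dots,\xi_{T+1}$ with the chosen sign, of the pairs $(a_t,\pm z_t)$ for $t\le0$, and of the remaining noise. These pairs are i.i.d. $\mathcal N(0,I_2)$ for either sign and every $u$, and they are independent of the later $\xi_t$. Lemma 4 and (A.6) therefore bound the distance between the sample laws by $C_m(\epsilon+\epsilon^m)+o(1)$. This proves (i).

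*Step 3: part (ii) for $m=2$.* We use a different centre. In a largest mode, let $i_*$ and $j_*$ be the indices of variables $i$ and $j$. Choose $\lfloor(\bar n-2)/2\rfloor$ disjoint pairs of indices $(f_r,g_r)$ that avoid both, and take the factor
$$\tfrac12\Big(e_{i_*}e_{i_*}'+\sum_re_{g_r}e_{f_r}'\Big).$$
If $i_*\ne j_*$, take the identity in all other modes. If $i_*=j_*$, do the same, but set the diagonal entry of $j$ to zero in one mode where $i$ and $j$ differ.

After a permutation, $K$ is a direct sum of scalar blocks and $d$ nilpotent $2\times2$ blocks. The scalar blocks include $K_{ii}=1/2$ and $K_{jj}=0$. Since $\bar n\ge T^{1/N}\to\infty$, we have $d\ge n/5$ for large $T$. Thus $\|K\|\le1/2$ and $\|K\|_F^2\ge n/20$, so $(K,I)\in\mathcal K$.

Let $w_t,x_t\in\mathbb R^d$ collect the two coordinates of the nilpotent blocks. Take $\Sigma=I$, a uniform unit vector $u\in\mathbb R^d$, $\tau$ as in (A.6) with $m=2$, and $\beta=-\tau^2/\{2(1+\tau^2)\}$. Consider
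$$\begin{aligned}
w_t&=\varepsilon^w_t,& y_{j,t}&=\tau u'w_{t-1}+\varepsilon_{j,t},\\
x_t&=\tfrac12w_{t-1}+\varepsilon^x_t,\qquad& y_{i,t}&=\tfrac12y_{i,t-1}\pm(\beta y_{j,t-1}+\tau u'x_{t-1})+\varepsilon_{i,t}.
\end{aligned}$$
All other coordinates follow $K$. Then $\|\Phi-K\|_F\le2\tau\le\delta$, so the process lies in $\mathcal P_T^\circ(c)$. Its response is $\psi_h=\pm2^{1-h}\beta$, which has magnitude of order $\tau^2$.

Put $z_t=y_{i,t}-y_{i,t-1}/2$. Given $u$, the vectors
$$\xi_t=\big(y_{j,t},\ (w_{t-1},\varepsilon^x_t),\ z_{t+1}\big)$$
are i.i.d., because they depend on disjoint sets of shocks. The choice of $\beta$ gives
$$\operatorname{Cov}(y_{j,t},z_{t+1})=\pm\{\beta(1+\tau^2)+\tau^2/2\}=0 .$$
The middle block has identity covariance, and its covariances with the two end coordinates are multiples of $u$. Hence $\operatorname{Cov}(\xi_t)=I+V_uEV_u'$, with $m=L=2$, $E$ block tridiagonal and $\|E\|\le C\tau$. The two constructions differ in law by a sign change of the last coordinate.

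The sample is a function of $\xi_0,\dots,\xi_{T+1}$, of $y_{i,0}$, and of the other coordinates. The last two are independent of these $\xi_t$, and their joint law depends neither on $u$ nor on the sign. Lemma 4 again gives a distance of at most $C(\epsilon+\epsilon^2)+o(1)$, which proves (ii). ∎

The centres in this proof are singular, but this is not essential. At each $T$, we may add an arbitrarily small multiple of the identity to every factor of $K$ and keep $\Phi-K$ fixed. This makes the factors nonsingular, and it changes the sample laws and $\psi_h$ by arbitrarily little, uniformly in $u$.

*Proof of Corollary 1.* (i) The sequence $\delta^m$ decreases to zero, $\nu_m$ is nondecreasing, and $\delta\ge\nu_1$. Hence the stated $m$ exists, and $r_T(c)=\max(\nu_m,\delta^{m+1})$. If $\delta\le T^{-\eta}$, then $m\le1/(2\eta)$. If $n\ge T^{1+\eta}$, then $\nu_m\le1$ forces $m\le1+1/\eta$. Only finitely many orders therefore occur. Theorem 1 gives the upper bound, and Theorem 3(i) at orders $m$ and $m+1$ gives the lower bound.

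(ii) Suppose $\min(c^4,n)\le MT$ for a constant $M$. Use order one when $c^4\le MT$, and order $\lceil1/(2\eta)\rceil$ otherwise. In both cases the length is $O(T^{-1/2})$. Conversely, Theorem 3 with $m=2$ gives, for either class, a lower bound of order at least $\min(c^2,\sqrt n)/T$.

(iii) If $n\le T^{1+o(1)}$, then $\nu_m\to0$ for every fixed $m$, while $(M_0\delta)^{m+1}\le2^{-m-1}$. Letting $m$ grow sufficiently slowly in Theorem 1 gives valid intervals of vanishing length. Otherwise, $n\ge T^{1+\epsilon}$ along a subsequence for some $\epsilon>0$. For a sufficiently large fixed $m$, we have $\nu_m\ge1$ along this subsequence, and Theorem 3(i) bounds the length below by $b\delta^m>0$. ∎
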